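# A Sharp Noise Threshold for Time-Invariant Consensus with Exact Minimum-Energy Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $N$ scalar integrators on a strongly connected digraph. Each agent knows its own state, measures one noisy weighted sum of its neighbours' states, and applies the consensus law to its minimum-energy estimates. The estimates must be exact for the closed loop, which contains the filters of all the other agents. We consider linear time-invariant protocols with no unstable agent and bounded disagreement variance. For every such protocol, the consensus value, its diffusion rate and the weighted disagreement across edges are determined by the least-norm point of an explicit convex set.

For identical agents on any balanced digraph, the ratio of measurement noise to actuation noise has the critical value $\sqrt N/(N-1)$. Below it, the agents agree, in time average, on a shrunken mean of their initial states, and this value diffuses under white noise. At and above it, the diffusion rate is zero and the initial states are forgotten.

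Such protocols are shown to exist on every strongly connected digraph for sufficiently small and sufficiently large measurement noise. For identical agents on a uniformly weighted complete graph, there is exactly one symmetric protocol at every noise level. It is found explicitly and has no finite-dimensional realization.

## I. Introduction

The effect of noise on a prescribed linear consensus law is well understood. With constant gains, the common value performs a random walk [2], and the disagreement is governed by the graph [3], [4]. Decreasing gains stop the random walk by giving up time invariance [5]. Optimal laws are known in special cases, such as agents that measure their offset from the group average [6]. Much less is known about a natural remedy for noisy measurements: let each agent estimate its neighbours' states optimally and feed the estimates to the consensus law.

Zamani, Shames and Ugrinovskii [1] proposed this remedy, using minimum-energy filtering [7]. The obstacle is that a neighbour's motion depends on its own filter, which in turn depends on the other filters. They avoid this regress by modelling a neighbour's state as the agent's own state plus an error. They find that their tuning parameters trade the accuracy of the consensus value against robustness, and they leave a systematic account of this trade-off open.

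The same regress is known in economics as forecasting the forecasts of others [8]. When agents learn from each other's actions, finite-dimensional solutions can fail to exist [9]–[11]. For finite-horizon linear-quadratic games, a recent characterization is a fixed-point equation in impulse responses, solved numerically [12]. Whittle and Rudge [13] solved a related symmetric team problem in the frequency domain. In static networks, iterated expectations are known to reduce to the common prior mean [14]. We know of no earlier threshold, or exact performance formula on general networks, for the dynamic problem.

Here we remove the approximation of [1]. We call a time-invariant linear protocol *consistent* if every agent's estimate is the true minimum-energy estimate for the closed loop. Agents know their own states and pool their neighbour readings.

The main result, Theorem 3, computes the long-run behaviour of every consistent protocol on every strongly connected digraph, without solving for the filters. It shows that the trade-off between accuracy and robustness ends in a transition at a finite noise level. Beyond that level, the network has zero diffusion rate and retains nothing of its initial states. For identical agents on a balanced network, the critical level is about $N^{-1/2}$ times the actuation noise.

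Theorems 1 and 2 supply existence: on every strongly connected digraph at small and at large noise, and on the homogeneous complete graph at all noise levels. Existence at intermediate noise on other networks is not proved.

Section II gives the model, and Section III the class of protocols. Section IV defines consistency and characterizes it. Section V constructs consistent protocols, and Section VI proves the main result. Section VII revisits the example of [1], and Section VIII concludes.

## II. Distributed Consensus Formulation

Let $N\ge2$ agents be linked by a strongly connected digraph with weights $a_{ij}\ge0$ and $a_{ii}=0$. Put $A=[a_{ij}]$, $d_i=\sum_ja_{ij}$ and $L=A-\operatorname{Diag}(d_i)$. Let $\omega$ be the positive vector with $\omega^\top L=0$ and $\sum_i\omega_i=1$. The graph is *balanced* if $\omega_i=1/N$ for all $i$.

The dynamics and the measurement of agent $i$ are
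$$
\dot x_i=u_i+B_i\delta_i,\qquad y_i=\sum_ja_{ij}x_j+D_i\epsilon_i, \tag{1}
$$
where $B_i,D_i>0$. The agent also knows $x_i$ and $u_i$, and hence $\delta_i$. No messages are exchanged.

With perfect measurements one would apply $u=z$, where $z=Lx$. We study
$$
u_i=\hat z_i, \tag{2}
$$
where $\hat z_i$ is agent $i$'s minimum-energy estimate of $z_i$.

**Remark 1.** This specializes the model of [1] in two ways. The self-measurement is exact, which is the limit in which the algorithm of [1] recovers the classical consensus value. The neighbour readings are pooled into one sum, as they are in that algorithm under its equal tuning.

## III. Consistent Filtering Design

Write $w=(\delta,\epsilon)\in\mathbb R^{2N}$. We describe each closed-loop signal by its transfer function from $w$, a row of length $2N$ denoted by the corresponding capital letter. The unit rows selecting $\delta_i$ and $\epsilon_i$ are $\mathbf e_i$ and $\mathbf f_i$. The map $\Pi_i$ sets the $\mathbf e_i$ coordinate of a row to zero.

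For rows, $\langle F,F'\rangle=FF'^*$ and $|F|$ are taken pointwise. The Hardy space of $\mathbb C_+=\{\operatorname{Re}s>0\}$ is $H^2$. Its inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$ are those of the impulse responses. "The axis" means $s=\mathrm i\eta$ with $\eta\in\mathbb R$. All transfer functions are real for real $s$.

**Definition 1.** A *protocol* is a family of laws
$$
u_i=g_i(s)\delta_i+h_i(s)y_i, \tag{3}
$$
with $g_i,h_i$ analytic in $\mathbb C_+$ and bounded for large $\operatorname{Re}s$, whose closed loop satisfies $U_i\in H^2$ and $X_i-X_j\in H^2$ for all $i,j$.

The conditions on $g_i,h_i$ say that an agent taken alone is causal and has no unstable pole. They also make the closed-loop equations uniquely solvable for large $\operatorname{Re}s$. The $H^2$ conditions say that controls and disagreements have bounded variance under white noise. The filters need not be rational.

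## IV. Minimum-Energy Filtering

Fix a protocol. The *record* of agent $i$ at time $t$ is the past of $\delta_i$, $u_i$ and $y_i-d_ix_i$. For a network started from rest, this is equivalent to everything the agent has observed. It is also well defined for every history $w\in L^2(-\infty,t]$.

Among all histories that produce the observed record in closed loop, choose the one that minimizes
$$
\frac12\int_{-\infty}^t\sum_{j=1}^N(\delta_j^2+\epsilon_j^2)\,d\tau .
$$
The value of $z_i(t)$ under this history is $\hat z_i(t)$. For white Gaussian disturbances, the same linear map gives the stationary conditional expectation; compare [15].

**Definition 2.** A protocol is *consistent* if (2) holds for every agent and every history.

As in the innovations approach [16], define $V_i$ by
$$
D_iV_i=Y_i-d_iX_i-U_i=(LX)_i-U_i+D_i\mathbf f_i. \tag{4}
$$
Since $sX_i=U_i+B_i\mathbf e_i$, we have
$$
(s+d_i)X_i=B_i\mathbf e_i+Y_i-D_iV_i,\qquad Y_i=(AX)_i+D_i\mathbf f_i. \tag{5}
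$$
Thus $((sI-L)X)_i=B_i\mathbf e_i+D_i(\mathbf f_i-V_i)$, so $V$ determines $X$ and $Y$.

The matrix $(sI-L)^{-1}-\mathbf 1\omega^\top/s$ is rational, stable and strictly proper. Whenever $V$ is bounded in $\mathbb C_+$, it follows that
$$
X_i=\frac Ms+R_i,\qquad M=\xi-\sum_j\omega_jD_jV_j,\qquad |R_i(s)|\le\frac C{1+|s|}, \tag{6}
$$
where $\xi=\sum_j\omega_j(B_j\mathbf e_j+D_j\mathbf f_j)$.

**Lemma 1.** *Consistent protocols correspond one-to-one to families $(V_i,k_i)$ with the following properties, where $X,Y$ are given by (5).*

*(a) $V_i-\mathbf f_i\in H^2$, $\Pi_iV_i=V_i$, and $|V_i|=1$ almost everywhere on the axis.*

*(b) $k_i\in H^2$ is scalar, and $s\Pi_iX_i=k_iV_i$.*

*(c) $q_i=D_i+(s+d_i)k_i/s$ has no zero in $\mathbb C_+$.*

*The protocol is $h_i=k_i/q_i$, $g_i=\langle U_i-h_iY_i,\mathbf e_i\rangle$.*

Under (a), the Poisson formula gives $|V_i|\le1$ in $\mathbb C_+$. By (5), the identity in (b) is then equivalent to
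$$
\Pi_iY_i=q_iV_i. \tag{7}
$$

*Proof.* By (4), the record is equivalent to the past of the signals with transfer rows $\mathbf e_i,V_i,U_i$. Identify histories with $H^2$ rows by reversing time and taking Laplace transforms. The minimum-energy history is then the orthogonal projection of the true one onto
$$
\mathcal R_i=\overline{\operatorname{span}}\,\{\hat\varphi F:\ \varphi\in C_c(0,\infty),\ F\in\{\mathbf e_i,V_i,U_i\}\}.
$$
Since $U_i\in\mathcal R_i$, consistency means that $(LX)_i-U_i=D_i(V_i-\mathbf f_i)$ is orthogonal to $\mathcal R_i$.

By Parseval's theorem, this holds exactly when $\langle F,V_i-\mathbf f_i\rangle$ is causal for all three choices of $F$. Here "causal" means that the inverse Fourier transform vanishes at negative times.

- For $F=\mathbf e_i$, the function is the conjugate of the $H^2$ function $\langle V_i,\mathbf e_i\rangle$. It is causal exactly when it is zero.
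- For $F=V_i$, it differs by an $H^2$ function from $|V_i|^2-1$. The latter is real and lies in $L^1+L^2$, so it is causal exactly when it is zero.
- For $F=U_i$, it differs by an $H^2$ function from $k_i:=\langle U_i,V_i\rangle$.

Hence consistency is equivalent to (a) together with $\langle U_i,V_i\rangle\in H^2$.

Suppose the protocol is consistent. By (3), $s\Pi_iX_i=\Pi_iU_i=h_i\Pi_iY_i$. By (5), $V_i$ is also a scalar multiple of $\Pi_iY_i$. The $2\times2$ minors formed from $\Pi_iU_i$ and $V_i$ therefore vanish in $\mathbb C_+$, and so on the axis. Since $|V_i|=1$ there, $\Pi_iU_i=k_iV_i$ on the axis, and hence in $\mathbb C_+$. This is (b).

Now (7) gives $k_i=h_iq_i$. At a zero of $q_i$ we would have $k_i=0$ and thus $q_i=D_i$, a contradiction. This proves (c).

Conversely, assume (a)–(c) and put $U_i=sX_i-B_i\mathbf e_i$. Equations (6) and (4) give $X_i-X_j\in H^2$ and $U_i\in H^2$. The stated $g_i,h_i$ are analytic in $\mathbb C_+$ and bounded for large $\operatorname{Re}s$. By (7), they are the only functions with $U_i=g_i\mathbf e_i+h_iY_i$. Finally, $\langle U_i,V_i\rangle=k_i\in H^2$, so this protocol is consistent. ∎

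## V. Filter Derivation

We first construct consistent protocols on arbitrary networks.

**Theorem 1.** *Fix a strongly connected digraph and positive numbers $B_i,D_i^0$, and let $D_i=\ell D_i^0$. A consistent protocol exists for all sufficiently small $\ell>0$. For all sufficiently large $\ell$, one exists with every $X_i\in H^2$.*

*Proof.* Let $\mathcal A$ be the Wiener algebra of constants plus Fourier transforms of real $L^1$ kernels. Let $\mathcal A_+$ be its causal subalgebra, and let $[\cdot]_+$ restrict a kernel to positive times.

Suppose a row $W$ over $\mathcal A_+$ has no zero on the axis and $W(\infty)=\mathbf f_i$. The Wiener–Lévy theorem gives $\log|W|^2\in\mathcal A$. Define
$$
\mathsf o(W)=\exp[\log|W|^2]_+ .
$$
Then $\mathsf o(W)^{\pm1}\in\mathcal A_+$, and $|\mathsf o(W)|=|W|$ on the axis. If $W-\mathbf f_i\in H^2$, then $\log|W|^2\in L^2$, so $\mathsf o(W)^{\pm1}-1\in H^2$.

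*Small noise.* Take rows $V_i$ over $\mathcal A_+$ with $V_i(\infty)=\mathbf f_i$. Define $X$ by (5), and put $S_i=s\Pi_i(AX)_i$. The entries of $s(sI-L)^{-1}$ lie in $\mathcal A_+$. Hence $S_i=S_i^0+\ell S_i^1(V)$, where $S_i^1$ is a fixed continuous affine map and
$$
S_i^0=\sum_{j\ne i}s(s+d_i)[(sI-L)^{-1}]_{ij}B_j\mathbf e_j .
$$
This row has no zero on the axis. At $s=0$ its coefficients are $d_i\omega_jB_j$. A zero elsewhere would make row $i$ of $(sI-L)^{-1}$, and hence of $sI-L$, vanish off the diagonal, although $i$ has a neighbour. Also, $c_i:=|S_i^0(\infty)|=|\sum_ja_{ij}B_j\mathbf e_j|>0$.

Put $\zeta_i=c_i/(c_i+D_is)$, which has $\mathcal A$-norm one, and
$$
W_i=\zeta_iS_i/c_i+(1-\zeta_i)\mathbf f_i=\frac{s\,\Pi_iY_i}{c_i+D_is}.
$$
Let $W_i^0$ be the first expression with $S_i^0$ in place of $S_i$. Its norm is bounded independently of $\ell$. On bounded sets of $V$, the difference $W_i-W_i^0$ has norm and Lipschitz constant $O(\ell)$.

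The kernels of $|\zeta_i|^2$ form an approximate identity as $\ell\to0$. Therefore
$$
|W_i^0|^2=1+|\zeta_i|^2\big(|S_i^0|^2/c_i^2-1\big)\ \longrightarrow\ |S_i^0|^2/c_i^2\quad\text{in }\mathcal A .
$$
Near this positive limit, the map $F\mapsto\exp(-[\log F]_+)$ is bounded and Lipschitz. For small $\ell$, the map $V\mapsto(W_i/\mathsf o(W_i))_i$ thus sends a fixed large ball into itself and is a contraction.

Since $W_i-\mathbf f_i\in H^2$, the fixed point satisfies (a). It satisfies (7) with the zero-free function $q_i=(c_i+D_is)\mathsf o(W_i)/s$. Moreover,
$$
k_i=\frac{s(q_i-D_i)}{s+d_i}=\frac{c_i\mathsf o(W_i)+D_is(\mathsf o(W_i)-1)}{s+d_i}\in H^2 .
$$
Lemma 1 applies.

*Large noise.* Scaling all $B_i,D_i,k_i$ by one factor preserves (a)–(c). We may therefore fix $D$ and let $B\to0$.

For small $\phi_i,\psi_i\in\mathcal A_+$ vanishing at infinity, solve
$$
X_i=\phi_i\mathbf e_i+\psi_iY_i,\qquad Y_i=(AX)_i+D_i\mathbf f_i
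$$
by a Neumann series. Put $\mathsf o_i=\mathsf o(\Pi_iY_i/D_i)$. The first-order part of $Y_i$ is $\sum_ja_{ij}(\phi_j\mathbf e_j+\psi_jD_j\mathbf f_j)$, which is orthogonal to $\mathbf e_i$ and $\mathbf f_i$. Thus $\langle Y_i,\mathbf e_i\rangle$ and $\mathsf o_i-1$ are smooth in $(\phi,\psi)$ and vanish to second order at zero.

For small $B$, the implicit function theorem now solves
$$
\phi_i=\frac{B_i+\langle Y_i,\mathbf e_i\rangle/\mathsf o_i}{s+d_i},\qquad \psi_i=\frac{1-1/\mathsf o_i}{s+d_i}.
$$
These functions lie in $H^2$, and hence so does $X$. The rows $V_i=\Pi_iY_i/(D_i\mathsf o_i)$ satisfy (a), (5) and (7), with $q_i=D_i\mathsf o_i$. Finally, $k_i=D_is(\mathsf o_i-1)/(s+d_i)\in H^2$. ∎

Next consider identical agents, with $B_i=B$ and $D_i=D$. Put
$$
b=\frac BD,\qquad\theta=\frac{N-1}N,\qquad\beta=\frac{\theta b^2}N,\qquad
\Phi(r)=r+\frac{1-\theta}{r+1}+\frac\beta{r+\theta}. \tag{8}
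$$
The function $\Phi$ is strictly convex on $(-\theta,\infty)$. Let $r_0$ be its minimizer on $[0,\infty)$. Since $\Phi'(0)=\theta-\beta/\theta^2$,
$$
r_0>0\iff D<D_c:=\frac{B\sqrt N}{N-1}. \tag{9}
$$

**Theorem 2.** *Consider identical agents on the complete graph with all weights equal to $a>0$, and put $p=s/(Na)$. For every $B,D>0$, there is exactly one consistent protocol in which all agents use the same filters. It has*
$$
h=\frac{p(r-p)}{(1-\theta)p+(p+\theta)r},
$$
*where $r(p)$ is the branch, with $r\sim p$ as $p\to+\infty$, of*
$$
\Phi(r)-\Phi(r_0)=p^2\,\frac{r+\theta}{r(r+1)}. \tag{10}
$$
*The function $h$ is not rational. If $D\ge D_c$, then every $X_i\in H^2$, so the states have bounded variance under white noise.*

*Proof. Reduction.* Let $\bar{\mathbf f}=N^{-1}\sum_j\mathbf f_j$. By symmetry, identical filters correspond to $k_i=k$ and
$$
V_i=\alpha_1\sum_{j\ne i}\mathbf e_j+\alpha_2(\mathbf f_i-\bar{\mathbf f})+\alpha_3\bar{\mathbf f}.
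$$
Equation (5) becomes $(1+p)sX_i=M+p\,(B\mathbf e_i+D\mathbf f_i-DV_i)$. Put $r=p+(1+p)k/D$. The identity in (b) then reads $rV_i=\Pi_iM/D+p\mathbf f_i$, where
$$
M/D=(b/N-\theta\alpha_1)\sum_j\mathbf e_j+(1-\alpha_3)\bar{\mathbf f}.
$$
Comparing coefficients shows that it is equivalent to
$$
(r+\theta)\alpha_1=b/N,\qquad r\alpha_2=p,\qquad(r+1)\alpha_3=1+p. \tag{11}
$$
The condition $|V_i|=1$ on the axis becomes
$$
\frac\beta{|r+\theta|^2}+\frac{\theta|p|^2}{|r|^2}+\frac{(1-\theta)|1+p|^2}{|r+1|^2}=1. \tag{12}
$$

Define
$$
\Theta(r,p)=\Phi(r)-p^2\frac{r+\theta}{r(r+1)}
=r+\frac\beta{r+\theta}-\frac{\theta p^2}r+\frac{(1-\theta)(1-p^2)}{r+1}.
$$
For imaginary $p$, we have $-p^2=|p|^2$ and $1-p^2=|1+p|^2$. Hence
$$
\operatorname{Im}\Theta=(1-|V_i|^2)\operatorname{Im}r. \tag{13}
$$
This way of turning a sum of inverse squares into a reality condition is borrowed from Biane's work on free convolution [17].

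*Existence.* Equation (10) can be written $p^2=Q(r)^2$, where
$$
Q(r)=\frac{(r-r_0)\sqrt{r+\gamma_1}\sqrt{r+\gamma_2}}{r+\theta}
$$
and
$$
0\le\gamma_1<\theta<\gamma_2<1,\qquad r_0\gamma_1=0,\qquad\gamma_1+\gamma_2<2\theta .
$$
To see this, consider the monic cubic $(\Phi(r)-\Phi(r_0))(r+1)(r+\theta)$. By a sign change, it has a root $-\gamma_2\in(-1,-\theta)$.

- If $r_0>0$, it has a double root at $r_0$. We take $\gamma_1=0$ and use $2\theta\ge1$.
- If $r_0=0$, convexity shows that its other roots are $0$ and some $-\gamma_1\in(-\theta,0]$. The cubic equals $r[(r+\theta)^2-(\beta/\theta)(r+1)]$, so $\gamma_1+\gamma_2=2\theta-\beta/\theta$.

For $\tau>0$,
$$
\arg Q(\mathrm i\tau)=\frac\pi2+\arctan\frac{r_0}\tau+\arctan\frac\theta\tau-\frac12\arctan\frac{\gamma_1}\tau-\frac12\arctan\frac{\gamma_2}\tau .
$$
By concavity of the arctangent, this lies in $(\pi/2,3\pi/2)$. Thus $\operatorname{Re}Q\le0$ on the axis. Also, $Q(r)-r$ is bounded on $\overline{\mathbb C_+}$.

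It follows that $Q$ is a proper map from $\Omega=\{r\in\mathbb C_+:\operatorname{Re}Q(r)>0\}$ to $\mathbb C_+$. Its degree is one, because Rouché's theorem gives exactly one preimage of a large positive $p$.

Let $r=Q^{-1}:\mathbb C_+\to\Omega$. Then $r-p$ is bounded. Being a root of a monic polynomial with coefficients continuous in $p$, the function $r$ extends continuously to the axis. For imaginary $p\ne0$ it is not real, since $Q$ is real on $[0,\infty)$. Define the $\alpha_j$ by (11). As $\Theta=\Phi(r_0)$ is real, (13) gives (12).

The ratio $Q(r)/r$ is bounded on $\Omega$. This is immediate if $r_0=0$. If $r_0>0$, then $Q(r)\sim-c\sqrt r$ near zero with $c>0$, so $\Omega$ stays away from zero.

Consequently $\alpha_1$, $\alpha_2-1$, $\alpha_3-1$ and $k=D(r-p)/(1+p)$ are all $O(1/(1+|p|))$. This gives (a) and (b). Finally,
$$
q=D\,\frac{1-\theta+(1+\theta/p)r}{1+p}.
$$
This has no zero, because a product of two numbers in $\mathbb C_+$ is never a negative real. Lemma 1 yields the protocol, with $h=k/q$.

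*Uniqueness.* Take any consistent protocol with identical filters. By (11),
$$
\Theta(r(p),p)=(1+p)\frac kD+\theta b\alpha_1-\theta p(\alpha_2-1)+(1-\theta)(1-p)(\alpha_3-1)+1-\theta .
$$
Thus $\Theta/(1+p)\in H^2$. Under the Cayley transform, $\Theta$ belongs to the Hardy space $H^2$ of the disc. By (13) its boundary values are real, so it is a constant $\Theta_0$.

For $p>0$, the function $r=p/\alpha_2$ is real and nonzero, and $r\sim p$ at infinity. Hence $r>0$, and
$$
0<\Phi(r)-\Theta_0\le p^2/r=p\alpha_2\to0\qquad(p\downarrow0).
$$
Therefore $\Theta_0\ge\Phi(r_0)$.

Suppose the inequality is strict, and let $r_+>r_0$ solve $\Phi(r_+)=\Theta_0$. By continuity $r(p)>r_+$ for all $p>0$, so $r(p)\to r_+$ as $p\downarrow0$. Since $\Phi'(r_+)>0$, the implicit function theorem extends $r$ analytically across $p=0$. Letting $p\to0$ in (12) then gives $\Phi'(r_+)=0$, a contradiction.

So (10) holds. It gives $r=Q^{-1}$ for large positive $p$, and hence throughout $\mathbb C_+$.

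*Remaining claims.* If $h$ were rational, so would be $r$. But $Q^2$ has degree four, so $Q^2\circ r$ could not have degree two.

If $D\ge D_c$, then $r_0=0$. Near $p=0$ we have $r\to0$ and $|p|\ge c|r|^{3/2}$. By (11),
$$
M=\frac{Br}{N(r+\theta)}\sum_j\mathbf e_j+D\,\frac{r-p}{r+1}\,\bar{\mathbf f}=O(|p|^{2/3}).
$$
Since $M$ is also bounded, $M/s\in H^2$. Now (6) gives $X_i\in H^2$. ∎

**Remark 2.** This protocol remains consistent if agent $i$ sees each reading $y_{ij}=x_j+D_0\epsilon_{ij}$ separately, where $D=aD_0\sqrt{N-1}$. The extra data are the differences $y_{ij}-y_{il}$. Exchanging agents $j$ and $l$ preserves disturbance energy, reverses this difference, and fixes agent $i$'s estimation error. The error is therefore orthogonal to the extra data.

## VI. Convergence Results

We return to arbitrary strongly connected digraphs and heterogeneous agents. With $\xi$ as in (6), define the compact convex set
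$$
\mathcal K=\Big\{\xi-\sum_i\omega_iD_iv_i:\ v_i\in\mathbb R^{2N},\ \Pi_iv_i=v_i,\ |v_i|\le1\Big\}.
$$
Let $\mu^*$ be its point of least norm, and put
$$
\sigma=|\mu^*|,\qquad\chi_j=\langle\mu^*,\mathbf e_j\rangle/B_j .
$$
These quantities depend on the graph only through $\omega$.

In the next theorem, the network and its filters rest at zero before $t=0$. An initial state $x(0)$ is imposed by an impulse in $\delta$.

**Theorem 3.** *On a strongly connected digraph, every consistent protocol has the following properties.*

*(i) Without further disturbances, the agents agree in time average on $x^*=\sum_j\chi_jx_j(0)$:*
$$
\lim_{T\to\infty}\frac1T\int_0^T(x_i(t)-x^*)^2\,dt=0\qquad\text{for all }i.
$$
*If $\sigma>0$, then $0<\chi_j<\omega_j$ for all $j$. If $\sigma=0$, then $x^*=0$ for every $x(0)$.*

*(ii) If $w$ is unit white noise for $t\ge0$, then $\mathbb E\,x_i(t)^2=\sigma^2t+o(t)$ for all $i$.*

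*(iii) Under the same noise,*
$$
\lim_{t\to\infty}\sum_{i,j}\omega_ia_{ij}\,\mathbb E(x_i-x_j)^2=\sum_i\omega_iB_i^2-\sigma^2 .
$$

The proof shows that, as $s\to0$, the conditions of Lemma 1 become the following optimality conditions for $\mu^*$.

**Lemma 2.** *Let $\mu=\xi-\sum_i\omega_iD_iv_i$, with $v_i$ as in the definition of $\mathcal K$. Suppose there are numbers $\kappa_i$ such that*
$$
\Pi_i\mu=\kappa_iv_i,\qquad\kappa_i\ge0,\qquad\kappa_i(1-|v_i|^2)=0. \tag{14}
$$
*Then $\mu=\mu^*$.*

*Proof.* If $\mu'\in\mathcal K$ is represented by vectors $v_i'$, then
$$
\langle\mu,\mu'-\mu\rangle=\sum_i\omega_iD_i\kappa_i\big(1-\langle v_i,v_i'\rangle\big)\ge0 .
$$
Hence $|\mu'|\ge|\mu|$. ∎

*Proof of Theorem 3. Step 1: the low-frequency limit.* For $\rho>0$, write
$$
P_\rho F=\frac1\pi\int_{\mathbb R}\frac{\rho\,F(\mathrm i\eta)}{\rho^2+\eta^2}\,d\eta .
$$
This equals $F(\rho)$ if $F$ is in $H^2$ or is bounded and analytic in $\mathbb C_+$.

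By (6) and Lemma 1(b),
$$
k_iV_i=\Pi_iM+O(\min\{|s|,1\}). \tag{15}
$$
On the axis $|V_i|=1$, so $k_i$ is bounded there, and hence in $\mathbb C_+$. Take the inner product of (15) with $V_i$, first on the axis and then at $s=\rho$. As $\rho\downarrow0$, this gives
$$
P_\rho\langle M,V_i\rangle=k_i(\rho)+o(1),\qquad
\langle M(\rho),V_i(\rho)\rangle=k_i(\rho)|V_i(\rho)|^2+o(1).
$$
Now $P_\rho|M-M(\rho)|^2=P_\rho\langle M,M\rangle-\langle M(\rho),M(\rho)\rangle$. Substitute $M=\xi-\sum_i\omega_iD_iV_i$ in the second argument of each product. The terms in $\xi$ cancel, leaving
$$
P_\rho|M-M(\rho)|^2+\sum_i\omega_iD_i\,k_i(\rho)\big(1-|V_i(\rho)|^2\big)=o(1). \tag{16}
$$

The function $q_i$ is real and zero-free on $(0,\infty)$, and it tends to $D_i$ at infinity. It is therefore positive, which means
$$
k_i(\rho)>-\frac{D_i\rho}{\rho+d_i}. \tag{17}
$$
Thus every term on the left of (16) is nonnegative up to $o(1)$. Each must tend to zero.

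Together with (15) and (17), this shows that every cluster point $(\mu,v_i,\kappa_i)$ of the bounded family $(M(\rho),V_i(\rho),k_i(\rho))$ satisfies (14). By Lemma 2, $M(\rho)\to\mu^*$. The first term of (16) and the decomposition (6) then give
$$
P_\rho|sX_i-\mu^*|^2\to0. \tag{18}
$$

*Step 2: the time domain.* Let $\mathbf x_i(t)$ be the impulse response of $X_i$, and put $F=sX_i-\mu^*$. The bounded subharmonic function $|F|^2$ lies below its Poisson integral. Parseval's theorem and the semigroup property of the Poisson kernel give
$$
2\rho\int_0^\infty e^{-2\rho t}|\mathbf x_i(t)-\mu^*|^2dt
=\frac1\pi\int_{\mathbb R}\frac{\rho\,|F(\rho+\mathrm i\eta)|^2}{\rho^2+\eta^2}\,d\eta
\le P_{2\rho}|F|^2 .
$$
Taking $\rho=1/T$ and using (18), we obtain
$$
\frac1T\int_0^T|\mathbf x_i(t)-\mu^*|^2dt\to0 .
$$
In (i), $x_i(t)=\sum_j\langle\mathbf x_i(t),\mathbf e_j\rangle x_j(0)/B_j$. In (ii), $\mathbb E\,x_i(T)^2=\int_0^T|\mathbf x_i|^2dt$. Both limits follow.

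*Step 3: the weights.* If $\sigma=0$, all $\chi_j$ vanish. Let $\sigma>0$, and take a cluster point from Step 1.

Suppose some $\kappa_i=0$. By (14), $\mu^*$ is a nonzero multiple of $\mathbf e_i$, and so is $v_l$ for each $l\ne i$. Applying $\Pi_i$ to the representation of $\mu^*$ gives $\Pi_i\xi=\omega_iD_iv_i$. This is impossible, since $|\Pi_i\xi|>\omega_iD_i$.

Thus all $\kappa_i>0$, and $v_i=\Pi_i\mu^*/\kappa_i$. The $\mathbf e_j$ coordinate of the representation yields
$$
\chi_j=\frac{\omega_j}{1+\sum_{i\ne j}\omega_iD_i/\kappa_i}\in(0,\omega_j).
$$

*Step 4: the disagreement.* Put
$$
X_i^\rho=\frac{sX_i}{s+\rho}=\frac{U_i+B_i\mathbf e_i}{s+\rho}.
$$
This row lies in $\mathcal R_i$, so consistency gives $(X_i^\rho,U_i)=(X_i^\rho,(LX)_i)$.

Its impulse response $\phi$ solves $\dot\phi=-\rho\phi+\mathbf u_i$ with $\phi(0)=B_i\mathbf e_i$, where $\mathbf u_i$ is the impulse response of $U_i$. Integrating the derivative of $|\phi|^2$ gives
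$$
2\rho\|X_i^\rho\|^2=B_i^2+2\big(X_i^\rho,(LX)_i\big).
$$
The left side equals $P_\rho|sX_i|^2$, which tends to $\sigma^2$ by (18).

Multiply by $\omega_i$ and sum. The common part $M/(s+\rho)$ of the rows $X_i^\rho$ drops out because $\omega^\top L=0$. The remaining part $sR_i/(s+\rho)$ tends to $R_i$ in $H^2$. Hence
$$
\sigma^2=\sum_i\omega_iB_i^2+2\sum_i\omega_i\big(R_i,(LR)_i\big)
=\sum_i\omega_iB_i^2-\sum_{i,j}\omega_ia_{ij}\|R_i-R_j\|^2 ,
$$
where the last step uses $\sum_i\omega_ia_{ij}=\omega_jd_j$. Since $\|R_i-R_j\|^2=\lim_{t\to\infty}\mathbb E(x_i-x_j)^2$, this proves (iii). ∎

**Corollary 1.** *Let the agents be identical and the digraph strongly connected.*

*(i) If the digraph is balanced, every consistent protocol has*
$$
x^*=\frac{r_0}{r_0+\theta}\cdot\frac1N\sum_jx_j(0),\qquad
\sigma^2=\frac{r_0^2}N\left(\frac{B^2}{(r_0+\theta)^2}+\frac{D^2}{(r_0+1)^2}\right),
$$
*with $r_0$ as defined after (8). In particular,*
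$$
\boxed{\ \sigma>0\iff\frac DB<\frac{\sqrt N}{N-1}\ }
$$

*(ii) Without balance, $\sigma=0$ whenever $\max_i\omega_i\le1/(2+4B^2/D^2)$.*

*Proof.* For (i), take $\kappa_i=Dr_0$ and
$$
v_i=\frac b{N(r_0+\theta)}\sum_{j\ne i}\mathbf e_j+\frac1{N(r_0+1)}\sum_j\mathbf f_j .
$$
Then $|v_i|^2=1-\Phi'(r_0)\le1$ and $r_0\Phi'(r_0)=0$. The corresponding point of $\mathcal K$ is
$$
\mu=\frac{Br_0}{N(r_0+\theta)}\sum_j\mathbf e_j+\frac{Dr_0}{N(r_0+1)}\sum_j\mathbf f_j .
$$
It satisfies (14), so it is $\mu^*$. Now apply Theorem 3 and (9).

For (ii), take
$$
v_i=\sum_{j\ne i}\frac{b\,\omega_j}{1-\omega_j}\mathbf e_j+\sum_j\omega_j\mathbf f_j .
$$
Since every $\omega_j\le1/2$, we have $|v_i|^2\le(4b^2+1)\max_j\omega_j\le1$. Also $\sum_i\omega_iDv_i=\xi$, so $0\in\mathcal K$. ∎

These results describe the trade-off between accuracy and robustness for consistent protocols. The weighted edge disagreement never exceeds $\sum_i\omega_iB_i^2$, however poor the sensors are. The cost of sensor noise falls on the consensus value instead. Any positive noise makes every weight $\chi_j$ smaller than its classical value $\omega_j$, and a finite amount makes all of them zero.

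In particular, fix $B$ and $D$. On every sufficiently large balanced network, no consistent protocol agrees on a value that depends on the initial states. This impossibility statement needs no existence assumption.

## VII. Numerical Examples

The example in [1] is the complete graph with $N=100$, unit weights and $B=1$. Theorem 2 provides a consistent protocol for it at every noise level. By Theorem 3(iii), its coherence is
$$
\mathcal D_{ave}=\lim_{t\to\infty}\sum_i\mathbb E(x_i-\bar x)^2=\frac{1-\sigma^2}2,
$$
where $\bar x$ is the network average. The table evaluates the formulas of Corollary 1, with $D$ rounded.

| Pooled noise $D$ | $x^*/\bar x(0)$ | Diffusion rate $\sigma^2$ | $\mathcal D_{ave}$ |
|---|---|---|---|
| $\to0$ | 1 | 0.0100 | 0.49500 |
| 0.0101 | 0.9 | 0.0081 | 0.49595 |
| 0.0503 | 0.5 | 0.0025 | 0.49875 |
| 0.0908 | 0.1 | 0.0001 | 0.49995 |
| $\ge10/99$ | 0 | 0 | 0.50000 |

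By Remark 2, the threshold corresponds to a noise level of $10/99^{3/2}\approx0.0102$ on each link. Link noise of about one percent of the actuation noise therefore erases the initial average. Over the whole range, the coherence changes by only about one percent, so coherence alone gives almost no warning of this loss.

## VIII. Conclusions

We analysed time-invariant linear consensus in which each agent knows its own state and uses the exact minimum-energy estimate based on a pooled neighbour reading. The filters can be infinite-dimensional. Nevertheless, on every strongly connected digraph, one finite-dimensional convex problem determines the consensus value, diffusion rate and weighted edge disagreement of every consistent protocol. For identical agents on balanced networks, the dependence on initial states and the diffusion vanish together at $D/B=\sqrt N/(N-1)$.

Existence at intermediate noise beyond the homogeneous complete graph remains open. So does the location of the threshold when self-measurements are noisy, or when separate link readings are used on general graphs.

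## References

[1] M. Zamani, I. Shames and V. Ugrinovskii, "Minimum-energy distributed consensus of uncertain agents," arXiv:1409.5515, 2014.

[2] L. Xiao, S. Boyd and S.-J. Kim, "Distributed average consensus with least-mean-square deviation," *J. Parallel Distrib. Comput.*, vol. 67, 2007.

[3] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Automat. Control*, vol. 57, 2012.

[4] A. Jadbabaie and A. Olshevsky, "Scaling laws for consensus protocols subject to noise," arXiv:1508.00036, 2015.

[5] S. Kar and J. M. F. Moura, "Distributed consensus algorithms in sensor networks with imperfect communication: Link failures and channel noise," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[6] A. Korman and R. Vacus, "Distributed alignment processes with samples of group average," arXiv:2102.00710, 2021.

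[7] R. E. Mortensen, "Maximum-likelihood recursive nonlinear filtering," *J. Optim. Theory Appl.*, vol. 2, 1968.

[8] R. M. Townsend, "Forecasting the forecasts of others," *J. Polit. Econ.*, vol. 91, 1983.

[9] I. Makarov and O. Rytchkov, "Forecasting the forecasts of others: Implications for asset pricing," *J. Econ. Theory*, vol. 147, 2012.

[10] Z. Huo and N. Takayama, "Rational expectations models with higher-order beliefs," *Rev. Econ. Stud.*, pp. 3138–3173, 2025.

[11] R. Chahrour and K. Jurado, "Revisiting the forecasts of others," working paper, 2024.

[12] S. Babichenko, "Forecasting and manipulating the forecasts of others," arXiv:2603.12140, 2026.

[13] P. Whittle and J. Rudge, "The optimal linear solution of a symmetric team control problem," *J. Appl. Probab.*, vol. 11, 1974.

[14] B. Golub and S. Morris, "Expectations, networks, and conventions," arXiv:2009.13802, 2020.

[15] J. C. Willems, "Deterministic least squares filtering," *J. Econometrics*, vol. 118, 2004.

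[16] T. Kailath, "An innovations approach to least-squares estimation, Part I," *IEEE Trans. Automat. Control*, vol. 13, 1968.

[17] P. Biane, "On the free convolution with a semi-circular distribution," *Indiana Univ. Math. J.*, vol. 46, 1997.
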